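# A Direct Proof of Uniform Observability for a Class of Linear Systems with Quadratic Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns linear time-invariant systems whose scalar quadratic output is polynomial in time under zero input. Theodosis, Berkane and Dimarogonas immersed such a system into a state-affine one with $m$ extra states. They proved that the latter is uniformly observable if the input and its first $m$ derivatives are bounded and a persistence of excitation condition holds. We give a short, self-contained proof of this theorem under the same hypotheses. The proof selects the largest derivative of the output on the observation window and integrates it by parts against a fixed bump function. It needs no limiting argument and no auxiliary observability lemma, and it yields an explicit lower bound for the Gramian. For inputs with bounded derivatives, we also recover their determinant criterion and their two criteria for state matrices with real eigenvalues. A single-range navigation example illustrates the result.

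## 1. Introduction

A Kalman-type observer for a bounded linear time-varying (LTV) system converges exponentially when the system is uniformly observable. If the LTV system comes from the immersion of a nonlinear one, its matrices depend on the input. The main task is then to turn a persistence of excitation (PE) condition on that input into a lower bound for the observability Gramian.

Theodosis, Berkane and Dimarogonas (2021), cited below as TBD, did this for a class of systems
$$\dot x=Ax+Bu,\qquad y=\tfrac12x^\top Cx .$$
Their central result (TBD, Prop. 6) derives uniform observability of an extended system from that of a smaller pair $(A,r_m(t))$, provided the input and its first $m$ derivatives are bounded. The proof computes the blocks of the extended transition matrix and argues by contradiction along a subsequence of initial times and states. It then invokes Lemma A.1 of Scandaroli (2013) to transfer $L^2$ convergence from the outputs to their derivatives, and finally eliminates the added states one at a time.

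Output derivatives are a standard tool for such questions, see Bristeau et al. (2010), Batista et al. (2017) and Morin et al. (2017). In particular, Hamel et al. (2020, Lemma 2.3) show that, for sufficiently regular coefficients, uniform observability from output derivatives implies uniform observability from the output. Quoting that lemma shortens the argument of TBD, but the lemma contains the analytic difficulty and rests on a limiting argument of Morin et al. (2017). The immersion was extended to general quadratic outputs by Berkane et al. (2023). More recently, Berkane (2026) obtained a necessary and sufficient reduction for a wider class of cascades, including a converse to the result of TBD, and an eigenspace test for state matrices with real spectrum.

In this paper we prove the theorem of TBD directly. Let $f$ be the output of a free motion of the extended system, and let $N$ be the largest of the values $|f|,|\dot f|,\dots,|f^{(m)}|$ on the observation window. The PE condition bounds both the initial state and $f^{(m+1)}$ by multiples of $N$. The derivative that attains $N$ therefore stays at least $N/2$ in modulus on an interval of fixed length. Integration by parts converts this into output energy.

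The contribution is the proof and the constant it provides. The immersion, the rows $r_k$ and the main statement are due to TBD. The principle that a large, slowly varying derivative forces output energy underlies the derivative criteria cited above. Moving derivatives onto a test function is the modulating function technique of Shinbrot (1957), and it is also a classical way to prove interpolation inequalities of Landau type. Our step-by-step comparison is with TBD and Hamel et al. (2020). We have not examined the proofs of the two more general theorems of Berkane (2026), and we do not use them.

## 2. Preliminaries

### 2.1 Notations

The Euclidean norm of a row or column vector is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $I_n$ is the identity of order $n$. Inequalities between symmetric matrices refer to their quadratic forms. For a scalar function $f$ on an interval $J$ we write $\|f\|_J=(\int_Jf^2)^{1/2}$.

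### 2.2 Observability and observers for LTV systems

Consider
$$\dot z=F(t)z+Gu,\qquad y=Hz, \tag{1}$$
where $z\in\mathbb R^q$, $y\in\mathbb R$, and $F$ is continuous and bounded on $[0,\infty)$. For $t\ge0$ and $d\in\mathbb R^q$, the *free motion* is the solution of $\dot z=Fz$ with $z(t)=d$, and $f=Hz$ is its *free output*. The observability Gramian is the symmetric matrix determined by
$$d^\top W(t,t+\delta)\,d=\int_t^{t+\delta}f(s)^2\,ds. \tag{2}$$

**Definition 1.** System (1) is *uniformly observable* if, for some $\delta,\mu>0$,
$$W(t,t+\delta)\ge\mu I_q\qquad\text{for all }t\ge0. \tag{3}$$

As in TBD, the observer itself comes from the following classical result. None of our observability proofs uses it.

**Theorem 1** (Kalman and Bucy, 1961; see Besançon, 2007). *Let (1) be uniformly observable. Fix $w>0$ and symmetric positive definite matrices $V$ and $M(0)$. Then the system*
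$$\dot{\hat z}=F\hat z+Gu+w^{-1}MH^\top(y-H\hat z),$$
$$\dot M=FM+MF^\top-w^{-1}MH^\top HM+V$$
*has a solution on $[0,\infty)$, and $\hat z-z$ tends to zero exponentially for all $z(0)$ and $\hat z(0)$.*

## 3. Problem formulation

We study
$$\dot x=Ax+Bu,\qquad y=\tfrac12x^\top Cx, \tag{4}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^p$ and constant matrices $A$, $B$ and $C=C^\top$. Define
$$C_0=C,\qquad C_{k+1}=C_kA+A^\top C_k. \tag{5}$$
The two standing hypotheses are those of TBD.

**Assumption 1.** $C_m=0$ for some integer $m\ge1$.

**Assumption 2.** For some integer $\kappa\ge m$, the functions $u,\dot u,\dots,u^{(\kappa)}$ exist and are bounded on $[0,\infty)$.

Under zero input one has $y^{(k)}=\frac12x^\top C_kx$, so Assumption 1 says that $y$ is then a polynomial of degree less than $m$. It also gives $C_k=0$ for every $k\ge m$. The problem is to estimate $x$ from $u$ and $y$.

## 4. State augmentation

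Following TBD, put $z_k=\frac12x^\top C_kx$. By (4) and (5),
$$\dot z_k=z_{k+1}+u^\top B^\top C_kx\quad(0\le k<m),\qquad \dot x=Ax+Bu,\qquad y=z_0, \tag{6}$$
where $z_m=0$. For a given input, (6) is a system of the form (1) with state $(z_0,\dots,z_{m-1},x)\in\mathbb R^{m+n}$. From now on, $W$ denotes its Gramian.

The PE conditions involve the row vectors
$$r_0=0,\qquad r_{k+1}=r_kA+\dot r_k+u^\top B^\top C_k. \tag{7}$$
By induction, $r_k$ is a linear function of $u,\dots,u^{(k-1)}$ with constant coefficients. Under Assumption 2 we therefore have
$$R:=\max_{0\le k\le\kappa+1}\ \sup_{s\ge0}|r_k(s)|<\infty .$$

Write a free motion of (6) as $(\zeta_0,\dots,\zeta_{m-1},\xi)$, and set $\zeta_k=0$ for $k\ge m$. Since $C_k=0$ for these indices,
$$\dot\zeta_k=\zeta_{k+1}+u^\top B^\top C_k\xi\quad(k\ge0),\qquad \dot\xi=A\xi,\qquad f=\zeta_0. \tag{8}$$
By (7) and (8), the derivative of $\zeta_k+r_k\xi$ is $\zeta_{k+1}+r_{k+1}\xi$. Hence
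$$f^{(k)}=\zeta_k+r_k\xi,\qquad 0\le k\le\kappa+1. \tag{9}$$
In particular, $f^{(k)}=r_k\xi$ for $m\le k\le\kappa+1$.

## 5. Uniform observability analysis

Some excitation is necessary (TBD, Prop. 4). Indeed, if $u^\top B^\top C_k\equiv0$ for all $k$, then by (8) every initial state $(0,\dots,0,\xi)$ has zero free output.

We now prove the main result. The case $\kappa=m$ is TBD, Prop. 6. We allow any $\kappa\ge m$ so that the proof can be reused for the determinant criterion.

**Proposition 2 (main result).** *Let Assumptions 1 and 2 hold. Suppose that, for some $\delta,\bar\mu>0$ and all $t\ge0$,*
$$\int_t^{t+\delta}e^{A^\top(s-t)}r_m^\top(s)\,r_m(s)\,e^{A(s-t)}\,ds\ \ge\ \bar\mu I_n. \tag{10}$$
*Then (6) is uniformly observable, with the same window length $\delta$.*

**Proof.** Fix $t\ge0$ and $d\in\mathbb R^{m+n}$. Consider the free motion starting from $d$ at time $t$, and put
$$J=[t,t+\delta],\qquad N=\max_{0\le k\le\kappa}\ \max_{s\in J}|f^{(k)}(s)| .$$
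The constants $a,L,h,b$ below do not depend on $t$ or $d$.

*Step 1: $N$ bounds the state.* By (9), $f^{(m)}(s)=r_m(s)e^{A(s-t)}\xi(t)$. Thus (10) gives $\bar\mu|\xi(t)|^2\le\|f^{(m)}\|_J^2\le\delta N^2$, and so
$$|\xi(s)|\le aN\qquad(s\in J), \tag{11}$$
with $a=e^{\|A\|\delta}\sqrt{\delta/\bar\mu}$. Let $L=1+Ra$. By (9) and (11), on $J$ we have $|\zeta_k|=|f^{(k)}-r_k\xi|\le LN$ for $k<m$, and $|f^{(\kappa+1)}|=|r_{\kappa+1}\xi|\le LN$. Since also $N\le LN$,
$$|d|^2\le(a^2+mL^2)N^2,\qquad |f^{(k+1)}|\le LN\ \text{ on }J\quad(0\le k\le\kappa). \tag{12}$$

*Step 2: the output energy bounds $N$.* Let $h=\min\{\delta,1/(2L)\}$. Fix a smooth function $\varphi\ge0$ with compact support in $(0,h)$ and integral $1$, and put $b=\max_{0\le k\le\kappa}\int_0^h(\varphi^{(k)})^2$.

Choose $k\le\kappa$ and $s_0\in J$ with $|f^{(k)}(s_0)|=N$, and an interval $[\tau,\tau+h]\subset J$ containing $s_0$. By (12) and the mean value theorem, $f^{(k)}$ differs from $f^{(k)}(s_0)$ by at most $LNh\le N/2$ on this interval. So does its average with weight $\varphi$. Integrating by parts $k$ times and applying the Cauchy–Schwarz inequality, we get
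$$\frac N2\le\left|\int_0^h\varphi(\sigma)f^{(k)}(\tau+\sigma)\,d\sigma\right|=\left|\int_0^h\varphi^{(k)}(\sigma)f(\tau+\sigma)\,d\sigma\right|\le\sqrt b\,\|f\|_J. \tag{13}$$

Together, (12) and (13) give $|d|^2\le4b(a^2+mL^2)\|f\|_J^2$. By (2), this is (3) with $\mu^{-1}=4b(a^2+mL^2)$. ∎

The proof is short because it maximizes over the order of the derivative as well as over time. Step 1 then bounds all the added states at once, which removes the extended transition matrix and the successive elimination used by TBD. Step 2 has to treat only one derivative near one point. The single line (13) thus replaces the contradiction argument together with the lemma of Scandaroli (2013), or that of Hamel et al. (2020).

With polynomial weights in place of $\varphi$ (Appendix A), the constant takes the closed form
$$\mu=\frac{(\kappa!)^2\,h^{2\kappa+1}}{4\,(2\kappa)!\,(2\kappa+1)!\,(a^2+mL^2)}. \tag{14}$$
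For fixed $A$, $m$ and $\kappa$, it depends on the input only through $R$, $\delta$ and $\bar\mu$.

Condition (10) was used only to obtain (11). The determinant criterion (TBD, Prop. 5) therefore needs no further analysis.

**Proposition 3.** *Let Assumptions 1 and 2 hold, and put $Q=\sum_{k=m}^{\kappa}r_k^\top r_k$. Suppose that, for some $\delta,\bar\mu>0$ and all $t\ge0$,*
$$\int_t^{t+\delta}\det Q(s)\,ds\ge\bar\mu. \tag{15}$$
*Then (6) is uniformly observable, with the same window length $\delta$.*

**Proof.** Define $J$ and $N$ as before, and let $\ell=\kappa-m+1$. At some $s_*\in J$ we have $\det Q(s_*)\ge\bar\mu/\delta$. The eigenvalues of $Q(s_*)$ lie in $[0,\ell R^2]$, so the smallest is at least $\gamma:=\bar\mu\,\delta^{-1}(\ell R^2)^{1-n}$. By (9),
$$\gamma|\xi(s_*)|^2\le\xi(s_*)^\top Q(s_*)\xi(s_*)=\sum_{k=m}^\kappa f^{(k)}(s_*)^2\le\ell N^2 .$$
Since $\xi(s)=e^{A(s-s_*)}\xi(s_*)$, inequality (11) holds with $a=e^{\|A\|\delta}\sqrt{\ell/\gamma}$. The rest of the proof of Proposition 2 applies unchanged. ∎

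When $A$ has real eigenvalues, TBD obtain two simpler tests from Lemma 2.7 of Hamel and Samson (2017). To remain self-contained, we prove what is needed. The next statement is a form of the sufficiency part of Berkane (2026, Theorem 11), where the asymptotic expansion of the state is also used.

**Proposition 4.** *Let Assumptions 1 and 2 hold, and let all eigenvalues of $A$ be real. Suppose that for each eigenvector $v\in\mathbb R^n$ of $A$ there is $T>0$ with*
$$\inf_{t\ge0}\int_t^{t+T}|r_m(s)v|^2\,ds>0. \tag{16}$$
*Then (10) holds for some $\delta,\bar\mu>0$.*

**Proof.** For $T>0$ and $x\in\mathbb R^n$, set
$$g_T(x)=\inf_{t\ge0}\left(\int_0^T|r_m(t+s)e^{As}x|^2\,ds\right)^{1/2}.$$
This is an infimum of seminorms, each bounded by $R\sqrt T e^{\|A\|T}|x|$. Hence $g_T$ is Lipschitz and absolutely homogeneous. It is nondecreasing in $T$, and replacing $t$ by $t+\tau$ shows that $g_T(e^{A\tau}x)\le g_{T+\tau}(x)$ for $\tau\ge0$. The set
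$$Z=\{x:\ g_T(x)=0\text{ for all }T>0\}$$
is therefore closed, and invariant under scalar multiplication and under $e^{A\tau}$ for $\tau\ge0$. By (16) it contains no eigenvector, because $Av=\lambda v$ implies $e^{As}v=e^{\lambda s}v$.

Suppose that $0\ne x\in Z$, and decompose $x=\sum_\lambda x_\lambda$ along the generalized eigenspaces of $A$. Take the largest $\lambda$ with $x_\lambda\ne0$, and then the largest $j\ge0$ with $v:=(A-\lambda I_n)^jx_\lambda\ne0$. Then $v$ is an eigenvector, and
$$v=\lim_{\tau\to\infty}j!\,\tau^{-j}e^{-\lambda\tau}e^{A\tau}x\in Z,$$
which is impossible. Hence $Z=\{0\}$.

The open sets $\{g_T>0\}$ increase with $T$ and cover the unit sphere. By compactness one of them covers it, say for $T=\delta$. Then (10) holds with $\bar\mu=\min_{|x|=1}g_\delta(x)^2>0$. ∎

Let $\bar U\in\mathbb R^{pm}$ be the column obtained by stacking $u,\dot u,\dots,u^{(m-1)}$. Recursion (7) gives $r_m=\bar U^\top\Gamma$ with a constant matrix $\Gamma\in\mathbb R^{pm\times n}$.

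**Corollary 5** (TBD, Props. 7 and 8). *Let Assumptions 1 and 2 hold, and let all eigenvalues of $A$ be real. Suppose that, for some $T,\nu>0$, either*
$$\int_t^{t+T}r_m^\top(s)r_m(s)\,ds\ge\nu I_n\qquad\text{for all }t\ge0, \tag{17}$$
*or the pair $(A,\Gamma)$ is Kalman observable and*
$$\int_t^{t+T}\bar U(s)\bar U^\top(s)\,ds\ge\nu I_{pm}\qquad\text{for all }t\ge0. \tag{18}$$
*Then (10) holds for some $\delta,\bar\mu>0$, and (6) is uniformly observable.*

**Proof.** Let $v$ be an eigenvector of $A$. The integral in (16) is at least $\nu|v|^2$ in the first case and at least $\nu|\Gamma v|^2$ in the second. In the second case $\Gamma v\ne0$, since otherwise $\Gamma A^kv=0$ for all $k$. Apply Propositions 4 and 2. ∎

The statement of TBD, Prop. 8, ends with an extra clause, apparently a misprint, asserting that (17) also holds in the second case. This is true when $\Gamma$ has full column rank, but not in general. For example, take $A=\operatorname{diag}(1,-1)$, $B=(1,1)^\top$, $C=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $u\equiv1$. Then $m=1$ and $r_1=\Gamma=(1,1)$, so the second set of hypotheses holds while (17) fails. The conclusion about uniform observability is unaffected.

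Under the hypotheses of any of the four results above, Theorem 1 applies to (6). Every trajectory of (4) lifts to a trajectory of (6) with the same output. The last $n$ components of $\hat z$ therefore estimate $x$ with exponentially decaying error, for all initial conditions.

## 6. Example

Consider the navigation problem of TBD. A vehicle has position $x_1\in\mathbb R^3$, velocity $x_2\in\mathbb R^3$ and one range measurement:
$$\dot x_1=x_2,\qquad\dot x_2=u,\qquad y=\tfrac12|x_1|^2 .$$
Recursions (5) and (7) give
$$C_1=\begin{bmatrix}0&I_3\\I_3&0\end{bmatrix},\qquad C_2=\begin{bmatrix}0&0\\0&2I_3\end{bmatrix},\qquad C_3=0,\qquad r_3=\begin{bmatrix}\dot u^\top&3u^\top\end{bmatrix}.$$
Thus $m=3$. The eigenvectors of $A$ are the nonzero vectors $(v,0)$, on which $r_3$ takes the value $\dot u^\top v$. If $u$ and its first three derivatives are bounded, Propositions 4 and 2 show that persistent excitation of the jerk $\dot u$ alone gives uniform observability. Integrator chains of arbitrary order are treated in Berkane (2026).

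The trajectory simulated by TBD is $x_1(t)=(20\cos t-20,\ 10\sin2t+20,\ -4\cos4t)$. All its derivatives are bounded, and $\dot u(t)=(20\sin t,\ -80\cos2t,\ -256\sin4t)$. For every $t\ge0$,
$$\int_t^{t+2\pi}\dot u(s)\dot u^\top(s)\,ds=\pi\operatorname{diag}(20^2,80^2,256^2)\ge400\pi I_3 .$$
The observer of Theorem 1 therefore converges exponentially along this trajectory.

## 7. Conclusion

We proved the uniform observability theorem of Theodosis, Berkane and Dimarogonas under its original hypotheses: $C_m=0$, boundedness of the input and its first $m$ derivatives, and condition (10). Beyond identity (9), the proof uses the mean value theorem, integration by parts and the Cauchy–Schwarz inequality. It keeps the observation window and gives the explicit bound (14). The same estimate proves the determinant criterion, and a short invariance argument reduces the real-eigenvalue criteria to it.

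## Appendix A. Proof of formula (14)

Once $k$ has been chosen in Step 2, inequality (13) requires only a smooth nonnegative weight on $[0,h]$ with integral $1$ whose derivatives of order less than $k$ vanish at both endpoints. By the Beta integral, one such weight is
$$\varphi_k(\sigma)=c_k\,\sigma^k(h-\sigma)^k,\qquad c_k=\frac{(2k+1)!}{(k!)^2\,h^{2k+1}} .$$
Since $\varphi_k^{(2k)}=(-1)^k(2k)!\,c_k$, integrating by parts $k$ times gives
$$\int_0^h\big(\varphi_k^{(k)}\big)^2=(-1)^k\int_0^h\varphi_k\,\varphi_k^{(2k)}=(2k)!\,c_k .$$
This quantity increases with $k$ because $h\le1/2$. Hence (13) holds with $b=(2\kappa)!\,c_\kappa$, and $\mu^{-1}=4b(a^2+mL^2)$ becomes (14). ∎
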